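# The Price of Derandomizing Hypervolume Scalarizations

Claude

*Autonomous unpublished manuscript*

## Abstract

Golovin and Zhang reduce the optimization of $k$ objectives to single-objective optimization by drawing scalarizations at random, and they judge the result by its dominated hypervolume. We ask whether the randomness is needed, and show that it is worth a factor of about $2^k$ in the worst-case number of single-objective solves. The comparison is with all deterministic algorithms that use Chebyshev-type scalarizations, however adaptively. We prove that this class contains every continuous scalarization satisfying the hypervolume identity. On the randomized side, we introduce the *Gaussian hypervolume scalarization* and find its exact worst-case regret constant for every $k$. No independent sampling scheme has a smaller constant, and for small regret it uses at most about twice as many points as a selector that knows the whole frontier. For many objectives, the original spherical weights need $(\sqrt{\pi e/6}+o(1))^k$ times the optimal number of solves. They are thus exponentially suboptimal, yet exponentially better than every deterministic choice.

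## 1 Introduction

A multi-objective optimizer returns finitely many solutions to stand in for a Pareto frontier, and the volume they dominate is the usual measure of their quality. A common way to produce them is to maximize a sequence of scalarized objectives. Some methods fix a well-spread list of weights in advance [ZL07]. Others choose each subproblem after seeing the previous answers [LTZ06]. A third group draws the weights at random [Kno06].

Golovin and Zhang [GZ20] tied the third approach to hypervolume through the identity
$$\mathcal{HV}(Y)=c_k\,\mathbb E_\lambda\Big[\max_{y\in Y}\min_i\,(y_i/\lambda_i)^k\Big],\qquad c_k=\frac{\pi^{k/2}}{2^k\,\Gamma(k/2+1)},\tag{1}$$
where $\lambda$ is uniform on the positive part of the unit sphere. They deduced that $\widetilde O(\epsilon^{-k-1})$ random scalarizations give hypervolume error $\epsilon$. Zhang [Zha24] proved a regret bound of $O(T^{-1/(k+1)})$ after $T$ exact solves, and a lower bound of $\Omega(T^{-1/(k-1)})$ for any $T$ points. All these bounds hide factors depending on $k$.

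Both upper bounds come from uniform convergence over frontiers, so one good draw of the weights could be fixed forever. This suggests that randomness is only a convenience, and that a careful deterministic design would do at least as well. Convergence rates cannot test that suggestion. At rate $T^{-1/(k-1)}$, a factor $c$ in the regret is a factor $c^{k-1}$ in the number of solves, so the answer lies in the constants.

The closest work on constants comes from other problems. For two objectives, Auger et al. [ABBZ09] found the limiting density of hypervolume-optimal points. The constants of random quantizers go back to Zador [Zad82, GL00]. Elvey Price and Park [EP26] showed that a uniform random antichain in the cube concentrates on the surface $\sum_i\Phi^{-1}(y_i)=0$, where $\Phi$ is the normal distribution function. The Gaussian coordinates, simplex gauge and weight law that we use all appear in their paper, which is not concerned with optimization.

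Randomization is also known to help in approximating monotone functions from their values [HNW11, Kun19], where the output need not consist of attainable points. Our adversary is of the envelope kind familiar from Lipschitz quadrature [Suk79] and from enclosures of Pareto frontiers [War26].

### 1.1 Our contributions

We count the exact single-objective solves needed to guarantee hypervolume regret $\epsilon$ on every problem with values in $[0,1]^k$. The benchmark $T_{\rm opt}$ is the number of points needed by a selector that knows the frontier.

**Theorem 1 (Many Objectives: Informal Restatement of Theorem 8).** *Fix any $\epsilon\in(0,1)$ and let $k\to\infty$. The numbers of solves are as follows.*

| Choice of scalarizations | Solves divided by $T_{\rm opt}$ |
|---|---|
| Independent Gaussian scalarizations | $(1+o(1))^k$ |
| Independent spherical scalarizations (1) | $(\sqrt{\pi e/6}+o(1))^k$, with base about $1.193$ |
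| Best deterministic adaptive Chebyshev-type choice | $(2+o(1))^k$ |

For a fixed number of objectives, we determine the price of derandomization up to an absolute constant.

**Theorem 2 (Small Regret: Informal Restatement of Theorem 9 and Corollary 10).** *Fix $k\ge2$. The worst-case expected regret of $T$ Gaussian scalarizations is $(C_k+o(1))T^{-1/(k-1)}$ with $C_k$ explicit, and no independent sampling scheme has a smaller constant. As $\epsilon\to0$, they need at most $(2+o(1))T_{\rm opt}$ solves. The best deterministic adaptive algorithm needs between $2^{k-2}-o(1)$ and $2^{k+1}$ times as many as they do.*

The reason for the factor two in the regret is as follows. A finite set of answers leaves an undominated layer below the frontier and an unexplored layer above it, and on the hardest frontier these layers are equally hard to shrink. An adversary who can predict the queries fills the upper layer with new solutions. An adversary who cannot predict them gains nothing from that layer on average.

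The paper has four main components:

- A structure lemma for all continuous scalarizations that represent hypervolume.
- A new scalarization with an exact minimax regret constant, which also closes the gap between the two exponents in [Zha24].
- Lower bounds for adaptive deterministic algorithms, and fixed lists of weights that match them in the senses above.
- The exponential cost of the original spherical weights.

## 2 Preliminaries

Throughout, $k\ge 2$ and $m=k-1$. Inequalities between vectors, the minimum $y\wedge y'$, and the maps $\Phi$ and $\Phi^{-1}$ act coordinatewise. We write $\bar z$ for the mean of the coordinates of $z$, $\|\cdot\|$ for the Euclidean norm, and $\mathrm{TV}$ for total variation distance. A density and its measure share a symbol.

An *instance* is a nonempty compact set $Y\subseteq[0,1]^k$ of attainable objective vectors. Its hypervolume is $\mathcal{HV}(Y)=\operatorname{vol}\bigcup_{y\in Y}[0,y]$. The *regret* of $S\subseteq Y$ is $\mathcal{HV}(Y)-\mathcal{HV}(S)$.

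### 2.1 Scalarization with an Exact Solver

**Definition 3.** A scalarization is **Chebyshev-type** if $s(y)=\min_i g_i(y_i)$, where each $g_i:[0,1]\to[-\infty,\infty]$ is nondecreasing and upper semicontinuous.

Examples include (1) and weighted Chebyshev scalarizations with any reference point. The $\epsilon$-constraint method is another: take $g_1(t)=t$ and let the other $g_i$ jump from $-\infty$ to $+\infty$.

An algorithm submits $T$ Chebyshev-type queries. For each one, a solver returns a maximizer over $Y$, and the output is the set $Y_T$ of answers. Guarantees must hold whichever maximizers are returned. The instance is fixed before any random choices are made.

For a target regret $\epsilon$, each of the following is the least $T$ with the stated property:

- $T_{\rm det}$: some deterministic adaptive algorithm has regret at most $\epsilon$ on every instance.
- $T_{\rm sph}$: independent queries from (1) have expected regret at most $\epsilon$ on every instance.
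- $T_{\rm gauss}$: the same holds for Algorithm 1 below.
- $T_{\rm opt}$: every instance has a subset of at most $T$ points with regret at most $\epsilon$.

Every algorithm, including a randomized adaptive one, needs at least $T_{\rm opt}$ queries.

## 3 Gaussian Hypervolume Scalarization

We first show that the hypervolume identity forces the form in Definition 3. Our deterministic lower bounds therefore cover every continuous variant of (1).

**Lemma 4 (Structure of Hypervolume Scalarizations).** *Let $s$ be a random continuous real function on $[0,1]^k$ such that $\mathbb E\max_{y\in Y}s(y)=\mathcal{HV}(Y)$ whenever $Y$ has one or two points. Then $s$ is almost surely Chebyshev-type.*

*Proof.* If $y\le y'$, then $\mathbb E\max(s(y),s(y'))=\mathbb E s(y')$, so $s(y)\le s(y')$ almost surely. For arbitrary $y,y'$, inclusion–exclusion gives
$$\mathbb E\min(s(y),s(y'))=\operatorname{vol}([0,y]\cap[0,y'])=\mathbb E\,s(y\wedge y').$$
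Since $s(y\wedge y')\le\min(s(y),s(y'))$ almost surely, equality holds almost surely. It then holds simultaneously for all rational pairs, and by continuity for all pairs. Finally, $y$ is the minimum of the $k$ vectors $(1,\dots,1,y_i,1,\dots,1)$, and the values of $s$ at these vectors define the $g_i$. ∎

We now pass to the coordinates of [EP26]. The map $z=\Phi^{-1}(y)$ preserves the order and sends volume to the standard Gaussian measure $\gamma$ on $\mathbb R^k$. Write $z=u+t\mathbf 1$ with $u\in H=\{u:\bar u=0\}$. Under $\gamma$ the two parts are independent. The vector $u$ has the standard Gaussian density $p$ on $H$. The number $t$ has distribution function
$$\Psi(t)=\Phi(\sqrt k\,t),\qquad\text{with Lipschitz constant } L=\Psi'(0)=\sqrt{k/(2\pi)}.$$
For $x\in H$ put $N(x)=\max_i x_i$, so that $N(x)\le\|x\|\le kN(x)$. The set $\Delta=\{x\in H:N(x)\le1\}$ is a simplex with $m$-dimensional volume $|\Delta|=k^{m+1/2}/m!$. For $W\subset H$ let $N_W(u)=\min_{w\in W}N(u-w)$.

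The **Gaussian hypervolume scalarization** with weight $w\in H$ is
$$s_w(y)=\Psi\Big(\min_i\big(\Phi^{-1}(y_i)-w_i\big)\Big).$$
It is a Pascoletti–Serafini scalarization [PS84] in the new coordinates. We write its optimal value as $G_Y(w)=\max_{y\in Y}s_w(y)=\Psi(h_Y(w))$, with $h_Y(w)\in[-\infty,\infty]$.

**Lemma 5 (Hypervolume as Gaussian Scalarization).** *Every instance satisfies $\mathcal{HV}(Y)=\mathbb E_{u\sim p}\,G_Y(u)$. Moreover, for all $u,w\in H$,*
$$h_Y(u)\ge h_Y(w)-N(u-w),\qquad G_Y(u)\ge G_Y(w)-L\,N(u-w).\tag{2}$$

*Proof.* The point $\Phi(u+t\mathbf 1)$ lies below a point of $Y$ exactly when $t\le h_Y(u)$. Integrating over $t$ gives the identity. For (2), use $\min_i(z_i-u_i)\ge\min_i(z_i-w_i)-N(u-w)$. ∎

The best weights are slightly more dispersed than $p$. Let $q$ be the centered Gaussian density on $H$ with variance $k/m$ in each direction.

> **Algorithm 1: Random Gaussian Scalarization.** For $j=1,\dots,T$:
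>
> 1. **Sample:** draw $z\sim\gamma$ and set $w_j=\sqrt{k/m}\,(z-\bar z\mathbf 1)$, so that $w_j\sim q$.
> 2. **Optimize:** obtain $y_j\in\arg\max_{y\in Y}s_{w_j}(y)$.
>
> Return $Y_T=\{y_1,\dots,y_T\}$.

Our upper bounds use only (2) and the fact that $h_{Y_T}(w)=h_Y(w)$ at every queried weight $w$. They require no regularity of the frontier.

The next lemma, proved in Appendix A, locates the number of simplices needed to cover a Gaussian. Its last part is a soft covering statement in the sense of [HV93].

**Lemma 6 (Covering Threshold).** *Fix $a>0$ and $\eta\in(0,1)$. Put $r=a/\sqrt k$ and $\beta=\sqrt{2\pi k/e}$, and let $k\to\infty$.*

1. *Let $\xi\in H$ have a permutation-invariant law with $\mathbb E\|\xi\|^2\le a^2$, and let $u\sim p$ be independent of it. Then $\mathrm{TV}(u+\xi,u)=o(1)$, uniformly in the law of $\xi$. This applies to the uniform law on $\pm r'\Delta$ for any $r'\le r$.*
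2. *If $T^{1/m}\le(1-\eta)\beta/a$, then $p(N_W\le r)=o(1)$, uniformly over sets $W$ of at most $T$ points.*
3. *Suppose $T^{1/m}\ge(1+\eta)\beta/a$ and $w_1,\dots,w_T\sim q$ are independent. Let $\mu^\pm$ be the average of the uniform laws on the simplices $w_j\pm r\Delta$. Then $\mathbb E\,\mathrm{TV}(\mu^\pm,p)=o(1)$.*

## 4 Hypervolume Regret Bounds

Our lower bounds use the instance $Y^b$, defined as the closure of $\{\Phi(z):\bar z\le b\}$. A point of $Y^b$ with a zero coordinate dominates no volume, and we assign it the projection $w=0$. Any other point is $\Phi(z)$ with $\bar z\le b$, and it lies below $\Phi(w+b\mathbf 1)$ for its projection $w=z-\bar z\mathbf 1$. Hence a finite set $S\subseteq Y^b$ with projections $W$ has $h_S\le b-N_W$, and
$$\mathcal{HV}(Y^b)-\mathcal{HV}(S)\ge\mathbb E_{u\sim p}\big[\Psi(b)-\Psi(b-N_W(u))\big].\tag{3}$$
In particular, any $T$ points of $Y^0$ have regret at least
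$$\ell(T)=\inf_{\#W\le T}\ \mathbb E_{u\sim p}\big[\Psi(N_W(u))-\tfrac12\big].$$
A deterministic algorithm pays this amount twice.

**Lemma 7 (Doubling).** *Every deterministic adaptive algorithm with $T$ Chebyshev-type queries has worst-case regret at least $2\ell(T)$.*

*Proof.* Run the algorithm on $Y^0$, obtaining queries $s_j$ and answers $y_j$. Since $\mathcal{HV}(Y^0)=\frac12$, we have $\mathcal{HV}(Y_T)\le\frac12-\ell(T)$.

The $j$-th answer rules out the set
$$U_j=\{z\in\mathbb R^k:s_j(\Phi(z))>s_j(y_j)\}.$$
This is a product of $k$ upward-closed subsets of $\mathbb R$, and it contains no point with $\bar z\le0$. If it is nonempty, each factor is therefore bounded below, and the vector of their infima has nonnegative mean. Projecting that vector to $H$ gives $w'_j\in H$ with $U_j\subseteq\{z:z\ge w_j'\}$. If $U_j$ is empty, take $w'_j=0$.

We have $u+t\mathbf 1\ge w'_j$ exactly when $t\ge N(w_j'-u)$. So the set
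$$Z=\{u+t\mathbf 1:\ 0<t<\min_j N(w'_j-u)\}$$
misses every $U_j$. The symmetry $u\mapsto-u$ of $p$, with $W=\{-w_j'\}$, shows that $\gamma(Z)\ge\ell(T)$.

For compact $Z'\subseteq Z$, let $Y=Y^0\cup\Phi(Z')$. Each $y_j$ still maximizes $s_j$ over $Y$, so the same run is valid on $Y$. But $\mathcal{HV}(Y)\ge\frac12+\gamma(Z')$, and $\gamma(Z')$ can be taken arbitrarily close to $\gamma(Z)$. ∎

For the usual scalarizations, favorable tie-breaking does not help. Suppose each query increases strictly whenever all coordinates do. Then the proof works with $\ge$ in the definition of $U_j$, since that set contains no point with $\bar z<0$. In this case $Y$ and $Y^0$ have identical sets of maximizers for every query in the run.

**Theorem 8.** *Fix $\epsilon\in(0,1)$. Put $\alpha=\Phi^{-1}(\frac{1+\epsilon}2)$ and $\beta=\sqrt{2\pi k/e}$. As $k\to\infty$,*
$$T_{\rm opt}^{1/m}\sim T_{\rm gauss}^{1/m}\sim\frac{\beta}{2\alpha},\qquad T_{\rm sph}^{1/m}\sim\sqrt{\frac{\pi e}6}\cdot\frac{\beta}{2\alpha},\qquad T_{\rm det}^{1/m}\sim\frac\beta\alpha .$$
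*The deterministic bound is attained by a fixed list of queries.*

*Proof.* The spherical weights are treated in Appendix A. Below, $r=a/\sqrt k$ and $\eta\in(0,1)$ is fixed.

*Lower bounds.* Suppose $T^{1/m}\le(1-\eta)\beta/a$. By (3) and Lemma 6(2), any $T$ points of $Y^{r/2}$ have regret at least
$$\Psi(r/2)-\Psi(-r/2)-o(1)=2\Phi(a/2)-1-o(1).$$
For large $k$, this exceeds $\epsilon$ if $a>2\alpha$. Likewise $2\ell(T)\ge2\Phi(a)-1-o(1)$, which exceeds $\epsilon$ if $a>\alpha$, and Lemma 7 applies.

*Upper bounds.* Suppose $T^{1/m}\ge(1+\eta)\beta/a$. Run Algorithm 1 and let $\delta^\pm=\mathrm{TV}(\mu^\pm,p)$, as in Lemma 6(3). By (2), $h_{Y_T}\ge h_Y(w_j)-r$ on $w_j+r\Delta$, and $h_Y\le h_Y(w_j)+r$ on $w_j-r\Delta$. Lemma 5 then gives, for all instances at once,
$$\mathcal{HV}(Y_T)\ge\frac1T\sum_j\Psi(h_Y(w_j)-r)-\delta^+,\tag{4}$$
$$\mathcal{HV}(Y)\le\frac1T\sum_j\Psi(h_Y(w_j)+r)+\delta^-.\tag{5}$$
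Fix weights with $\delta^++\delta^-=o(1)$. On every instance their regret is at most
$$\sup_t\,[\Psi(t+r)-\Psi(t-r)]+o(1)=2\Phi(a)-1+o(1),$$
which is eventually below $\epsilon$ if $a<\alpha$.

When the weights are random and independent of $Y$, we can replace (5) by a bound with no shift:
$$\mathcal{HV}(Y)\le\mathbb E\,\Psi(h_Y(w_j))+\mathrm{TV}(p,q).$$
Here $\mathrm{TV}(p,q)\to0$, because $\mathrm{KL}(q\|p)=\frac m2\big(\frac1m-\ln(1+\frac1m)\big)\le\frac1{4m}$. Combining this with the expectation of (4), the expected regret is at most
$$\sup_t\,[\Psi(t)-\Psi(t-r)]+o(1)=2\Phi(a/2)-1+o(1),$$
which is eventually below $\epsilon$ if $a<2\alpha$.

To finish, let $\eta\to0$ and let $a$ approach the relevant threshold. ∎

For a fixed number of objectives we obtain leading constants. Put
$$K=(m!)^{1/m}\,k^{-k/(2m)}\,(k/m)^{k/2},\qquad \theta_1=\tfrac12,\qquad\theta_m=\frac{\pi/m}{\sin(\pi/m)}\quad(m\ge2).$$

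**Theorem 9.** *Fix $k\ge2$, write $\tau=T^{-1/m}$, and let $T\to\infty$.*

- **(a)** *We have $\ell(T)\ge(m/k-o(1))K\tau$. Also, $T$ independent samples from any law on $Y^0$, which may depend on $T$, have expected regret at least $(\Gamma(1+1/m)-o(1))K\tau$.*
- **(b)** *Algorithm 1 has expected regret at most $(\Gamma(1+1/m)+o(1))K\tau$, uniformly over instances.*
- **(c)** *Every deterministic adaptive algorithm has worst-case regret at least $(2m/k-o(1))K\tau$.*
- **(d)** *Some fixed list of $T$ Gaussian scalarizations has worst-case regret at most $(2\theta_m+o(1))K\tau$.*

The proof is in Appendix A. Parts (a) and (b) identify the constant in Theorem 2 as $C_k=\Gamma(1+1/m)K$. Part (a) places no restriction on the form of the scalarization, so Algorithm 1 is asymptotically minimax among all schemes that draw their queries independently from one law.

**Corollary 10.** *Fix $k\ge 2$ and let $\epsilon\to0$. Then $T_{\rm gauss}\le(2+o(1))T_{\rm opt}$, and*
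$$2^{k-2}-o(1)\le T_{\rm det}/T_{\rm gauss}\le2^{k+1}.$$

*Proof.* Let $T_0=(mK/(k\epsilon))^m$. Up to factors $1+o(1)$, Theorem 9 gives
$$T_{\rm opt}\ge T_0,\qquad T_{\rm gauss}=\Gamma(2+1/m)^m\,T_0,\qquad 2^mT_0\le T_{\rm det}\le2^m(k\theta_m/m)^m\,T_0 .$$
The function $\ln\Gamma(2+x)$ is convex. It vanishes at $0$ with slope greater than $0.42$, and equals $\ln2$ at $1$. Hence $3/2<\Gamma(2+1/m)^m\le2$.

It remains to check that $(k\theta_m/m)^m<6$. This quantity is $1$ for $m=1$ and $(3\pi/4)^2$ for $m=2$. For $m\ge3$ it is at most $e\,\theta_3^3<5$, because $x^{-1}\ln(x/\sin x)$ increases on $(0,\pi)$. ∎

## 5 Conclusion

Among Chebyshev-type methods, independent random scalarizations save a factor of about $2^k$ in worst-case solves, and no deterministic adaptivity recovers it. It follows that any analysis showing that one draw of weights serves all frontiers must lose this factor.

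The results concern worst-case additive regret with an exact solver, and we report no experiments. Adaptive methods may do much better on a particular frontier. Some restriction on the queries is also necessary for the separation. An unrestricted query could ask for the largest hypervolume improvement, and $\lceil T\ln(1/\eta)\rceil$ such queries come within $\eta$ of the best $T$ points [NWF78].

Two questions remain open: whether the separation survives when all concave scalarizations are allowed, and the exact deterministic constant for fixed $k\ge3$.

## References

- [ABBZ09] A. Auger, J. Bader, D. Brockhoff, E. Zitzler. Theory of the hypervolume indicator: optimal μ-distributions and the choice of the reference point. FOGA, 2009.
- [EP26] A. Elvey Price, M. Park. The limit shape of uniform random antichains in $[0,1]^d$. arXiv:2611.30371.
- [GL00] S. Graf, H. Luschgy. *Foundations of Quantization for Probability Distributions*. Springer, 2000.
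- [GZ20] D. Golovin, Q. Zhang. Random hypervolume scalarizations for provable multi-objective black box optimization. arXiv:2006.04655.
- [HNW11] A. Hinrichs, E. Novak, H. Woźniakowski. The curse of dimensionality for the class of monotone functions and for the class of convex functions. *J. Approx. Theory*, 2011.
- [HV93] T. S. Han, S. Verdú. Approximation theory of output statistics. *IEEE Trans. Inf. Theory*, 1993.
- [IS03] Y. Ingster, I. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.
- [Kno06] J. Knowles. ParEGO: a hybrid algorithm with on-line landscape approximation for expensive multiobjective optimization problems. *IEEE Trans. Evol. Comput.*, 2006.
- [Kun19] R. Kunsch. The difficulty of Monte Carlo approximation of multivariate monotone functions. *J. Approx. Theory*, 2019.
- [LTZ06] M. Laumanns, L. Thiele, E. Zitzler. An efficient, adaptive parameter variation scheme for metaheuristics based on the epsilon-constraint method. *European J. Oper. Res.*, 2006.
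- [NWF78] G. Nemhauser, L. Wolsey, M. Fisher. An analysis of approximations for maximizing submodular set functions I. *Math. Programming*, 1978.
- [Ord25] O. Ordentlich. The Voronoi spherical CDF for lattices and linear codes: new bounds for quantization and coding. arXiv:2506.19791.
- [PS84] A. Pascoletti, P. Serafini. Scalarizing vector optimization problems. *J. Optim. Theory Appl.*, 1984.
- [Sie45] C. L. Siegel. A mean value theorem in geometry of numbers. *Ann. of Math.*, 1945.
- [Suk79] A. G. Sukharev. Optimal numerical integration formulas for some classes of functions of several variables. *Soviet Math. Dokl.*, 1979.
- [War26] L. Warnow. A common quality theory for approximations of the nondominated set in multi-objective optimization. arXiv:2612.38840.
- [Zad82] P. Zador. Asymptotic quantization error of continuous signals and the quantization dimension. *IEEE Trans. Inf. Theory*, 1982.
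- [Zha24] Qiuyi Zhang. Optimal scalarizations for sublinear hypervolume regret. NeurIPS, 2024. arXiv:2307.03288.
- [ZL07] Qingfu Zhang, H. Li. MOEA/D: a multiobjective evolutionary algorithm based on decomposition. *IEEE Trans. Evol. Comput.*, 2007.

## A Missing Proofs

### Proof of Lemma 6 (Covering Threshold)

*Part 1.* Let $M=\frac12\ln k$. Replacing $\xi$ by $0$ when $\|\xi\|^2>M$ changes its law by at most $a^2/M$ in total variation and preserves permutation invariance. The new vector has mean zero, and its covariance is a multiple of the identity on $H$, with factor at most $a^2/m$.

Let $\xi'$ be an independent copy. The density of $u+\xi$ relative to $p$ at $x$ is $\mathbb E e^{x\cdot\xi-\|\xi\|^2/2}$. Squaring and integrating, as in [IS03], gives the chi-square divergence
$$\mathbb E e^{\xi\cdot\xi'}-1\le e^M\,\mathbb E(\xi\cdot\xi')^2\le\sqrt k\,a^4/m\to0 .$$
A uniform point of $r'\Delta$ is $r'(\mathbf 1-kU)$, with $U$ uniform on the probability simplex. Its mean squared norm is $r'^2k\frac{k-1}{k+1}\le a^2$.

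*Part 2.* By Stirling's formula,
$$(T|r\Delta|)^{1/m}\sim\sqrt{2\pi e}\cdot aT^{1/m}/\beta.\tag{6}$$
Outside a set of probability $o(1)$, we have $p(u)\le(2\pi e)^{-m/2}e^{o(k)}$. The set $\{N_W\le r\}$ has volume at most $T|r\Delta|$. Its probability is therefore at most $o(1)+(1-\eta+o(1))^m$.

*Part 3.* Let $\mu$ be either density, and let $\mu_0=\mathbb E\mu$. Part 1 and $\mathrm{KL}(q\|p)\le 1/(4m)$ give $\mathrm{TV}(\mu_0,p)\to0$. By independence, $\operatorname{Var}\mu(x)\le\mu_0(x)/(T|r\Delta|)$.

Let $B\subset H$ be the centered ball of radius $(1+\eta/2)\sqrt m$. By Cauchy–Schwarz,
$$\mathbb E\,\mathrm{TV}(\mu,\mu_0)=\mathbb E\int(\mu_0-\mu)_+\le\mu_0(B^c)+\sqrt{\frac{|B|}{T|r\Delta|}} .$$
The first term vanishes because $p(B^c)\to0$. The second vanishes by (6), since $|B|^{1/m}\to(1+\eta/2)\sqrt{2\pi e}$. ∎

### Proof of Theorem 8 (Spherical Weights)

Put $\omega=\sqrt{\pi e/6}$ and $r=a/\sqrt k$. A set of directions with probability $\sigma$ under (1) spans a sector of radius $R$ with volume $c_kR^k\sigma$. Stirling's formula gives
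$$c_k(k/3)^{k/2}=\omega^me^{o(k)},\qquad \frac{(kr)^n}{n!}(2\pi e)^{-n/2}=(a/\beta)^me^{o(k)}\quad\text{for }n\in\{m,k\}.\tag{7}$$
Let $\mathcal E$ be the set of $z\in\mathbb R^k$ satisfying
$$\big|\|z\|^2-k\big|\le k^{2/3},\qquad\big|\|\Phi(z)\|^2-k/3\big|\le k^{2/3},\qquad\max_i|z_i|\le\ln k.$$
Then $\gamma(\mathcal E)\to1$.

*Upper bound.* Let $a<2\alpha$ and $T^{1/m}\ge(1+\eta)\omega\beta/a$. Let $D$ be the set of $z$ such that $\Phi(z)$ lies below a point of $Y$. Let $\zeta$ be uniform on $\{\zeta\ge0:\bar\zeta\le r\}$, a set of volume $(kr)^k/k!$. Define
$$A(z)=\{z'\in D\cap\mathcal E:z'\ge z\},\qquad\varphi(z)=\Pr(z+\zeta\in D\cap\mathcal E).$$
By (7), $\operatorname{vol}\Phi(A(z))=\gamma(A(z))\ge\varphi(z)(a/\beta)^me^{-o(k)}$.

If the ray through $\lambda$ meets $\Phi(A(z))$ at $t\lambda$, then every maximizer of the query is at least $t\lambda\ge\Phi(z)$. The set $\Phi(A(z))$ lies within radius $(k/3+k^{2/3})^{1/2}$. So the answer to one query dominates $\Phi(z)$ with probability at least
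$$\varphi(z)\,\big(a/(\omega\beta)\big)^me^{-o(k)}.$$
Hence, uniformly over $z$ with $\varphi(z)\ge1/k$, the $T$ answers dominate $\Phi(z)$ with probability $1-o(1)$.

To bound the rest of $D$, draw $z\sim\gamma$ independently of $\zeta$. Since $z+\zeta\in D$ implies $z\in D$,
$$(1-1/k)\,\gamma(D\cap\{\varphi<1/k\})\le\gamma(D)-\Pr(z+\zeta\in D\cap\mathcal E)\le\gamma(\mathcal E^c)+\mathrm{TV}(z+\zeta,z).$$
Given $\bar\zeta=r'\le r$, the projection of $\zeta$ on $H$ is uniform on $-r'\Delta$. By Lemma 6(1), it contributes $o(1)$ to the total variation. The shift by $r'\mathbf 1$ contributes at most $2\Phi(a/2)-1$. The expected regret is thus at most $2\Phi(a/2)-1+o(1)<\epsilon$, uniformly in $Y$.

*Lower bound.* Let $a>2\alpha$ and $T^{1/m}\le(1-\eta)\omega\beta/a$, and take the instance $Y^{r/2}$. Each positive ray crosses the surface $\Phi(\{\bar z=r/2\})$ once, and the crossing point is the answer to the corresponding query.

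Fix $z\in\mathcal E$ with $|\bar z|<r/2$. The answer dominates $\Phi(z)$ only if the ray meets
$$A=\Phi(\{z'\ge z:\bar z'=r/2\}).$$
Let $\sigma$ be the probability of this event. The cone joining $0$ to $A$ has volume at least $c_k\|\Phi(z)\|^k\sigma$. Writing $\mathbf n\ge0$ for the unit normal of $A$, the same volume equals
$$\frac1k\int_Ax\cdot\mathbf n\ \le\ \frac1k\sum_i\int_A\mathbf n_i .$$

The integral $\int_A\mathbf n_i$ is the volume of the projection of $A$ along coordinate $i$. This equals the Gaussian measure of an $m$-dimensional simplex of volume at most $(kr)^m/m!$. On that simplex the squared norm is at least $\|z\|^2-\ln^2k-2kr\ln k=k-o(k)$. By (7),
$$\sigma\le\big(a/(\omega\beta)\big)^me^{o(k)},$$
so $T\sigma\to0$ uniformly in $z$. Such $z$ have Gaussian measure $2\Phi(a/2)-1-o(1)$, so the expected regret exceeds $\epsilon$ for large $k$.

Letting $a\to2\alpha$ and $\eta\to0$ in both bounds proves the claim. ∎

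### Proof of Theorem 9(a) and (c)

In the rest of the appendix, $k$ is fixed and the constants $c,C$ depend only on $k$. Put $\rho(u)=(|\Delta|q(u))^{-1/m}$. Substituting the two Gaussian densities gives
$$L\,p(u)\rho(u)=K\,q(u).\tag{8}$$
This identity is the reason for the variance $k/m$. It is Zador's optimal point density [Zad82] for the source $p$.

Let $\nu$ be the empirical law of the $T$ projections $W$, or their common law in the independent case. Fix a ball $B\subset H$ and $t_0>0$, and define
$$X_t(u)=T\,\nu\{w:N(u-w)\le t\tau\rho(u)\}.$$
Near $B$, both $q$ and $\rho$ vary by a factor $1+o(1)$ over distances $O(\tau)$. So, uniformly in $w$ and $t\le t_0$,
$$q\{u\in B:N(u-w)\le t\tau\rho(u)\}\le(1+o(1))\,t^m/T.$$
By Fubini's theorem, $\int_BX_t\,q\le t^m+o(1)$, uniformly in $\nu$.

Write $\Psi(N_W)-\frac12=\int_0^{N_W}\Psi'(s)\,ds$ and substitute $s=t\tau\rho(u)$. By (8), the expectation of the right side of (3), with $b=0$, is at least
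$$(1-o(1))K\tau\int_0^{t_0}\!\!\int_B\Pr\big(N_W(u)>t\tau\rho(u)\big)\,q(u)\,du\,dt .$$

For a fixed $W$, the probability is at least $1-X_t(u)$. Taking $t_0=1$ and letting $B$ grow gives the constant $\int_0^1(1-t^m)\,dt=m/k$.

For independent points, the probability is $(1-X_t(u)/T)^T$. By Jensen's inequality, the inner integral is at least $q(B)e^{-t^m/q(B)}-o(1)$. Letting $B$ and $t_0$ grow gives $\int_0^\infty e^{-t^m}dt=\Gamma(1+1/m)$.

This proves (a), and (c) follows from Lemma 7. ∎

### Proof of Theorem 9(b)

Draw $u\sim p$ independently of the weights $W$. Let $w\in W$ minimize $N(u-w)$, and set $\xi=(u-w)/\tau$. Write $G=G_Y$. By Lemma 5, the expected regret is at most
$$L\tau\,\mathbb E N(\xi)+\mathbb E\,[G(u)-G(u-\tau\xi)].\tag{9}$$
The pair $(u,\xi)$ has density
$$f_T(u,\xi)=p(u)\,q(u-\tau\xi)\,\big(1-q(u-\tau N(\xi)\Delta)\big)^{T-1},$$
which converges pointwise to
$$f(u,\xi)=p(u)\,q(u)\,e^{-(N(\xi)/\rho(u))^m}.$$

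*The first term.* We have $\mathbb E[N(\xi)\mid u]=\int_0^\infty(1-q(u-\tau t\Delta))^T\,dt$. The simplex $\Delta$ contains the unit ball, and $q(u+x)+q(u-x)\ge2q(u)e^{-\|x\|^2/2}$. Hence $q(u-s\Delta)\ge c\,q(u)s^m$ for $s\le1$.

For $t\le1/\tau$, the integrand is therefore at most $e^{-cq(u)t^m}$. The range $t>1/\tau$ contributes at most
$$\tau^{-1}e^{-c(T-1)q(u)}\,\mathbb E[N(u-w_1)\mid u].$$
This tends to $0$ for each $u$, and it is at most $C(1+\|u\|)\rho(u)$ for $T\ge2$. In particular,
$$\mathbb E[N_W(u)\mid u]\le C\tau(1+\|u\|)\rho(u).\tag{10}$$
By (8), $(1+\|u\|)\rho p$ is integrable. Dominated convergence now yields
$$L\,\mathbb EN(\xi)\to L\iint N(\xi)f=\Gamma(1+1/m)K.$$
Scheffé's lemma, applied to $N(\xi)f_T$, also gives $\iint\|\xi\|\,|f_T-f|\to0$.

*The second term.* We show that it is $o(\tau)$ uniformly in $Y$. By (2), $G$ is $L$-Lipschitz, so replacing $f_T$ by $f$ costs $o(\tau)$. After a change of variables, the term becomes
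$$\iint G(u)\,[f(u,\xi)-f(u+\tau\xi,\xi)]\,du\,d\xi .$$
We have
$$|\xi\cdot\nabla_uf|\le C\|u\|\,N(\xi)\big(1+(N(\xi)/\rho(u))^m\big)f,$$
and the right side is integrable by (8). The shears $(u,\xi)\mapsto(u+s\xi,\xi)$ act continuously on $L^1$. So the bracket equals $-\tau\,\xi\cdot\nabla_uf$ up to an $L^1$ error of $o(\tau)$. Since $0\le G\le1$, this error contributes $o(\tau)$ uniformly in $Y$.

For fixed $u$, the vector $\nabla_uf$ depends on $\xi$ only through $N(\xi)$. The integral of $\xi$ against any function of $N(\xi)$ is a permutation-invariant vector of $H$, and is therefore zero. Thus $\int\xi\cdot\nabla_uf\,d\xi=0$ for every $u$, and the second term of (9) is $o(\tau)$. ∎

### Proof of Theorem 9(d)

We use a lattice, because its cells and their reflections both tile $H$. We also need the cells to be nearly centered, since otherwise a tilted frontier could add to the leading term.

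For a lattice $\Lambda\subset H$ of covolume $|\Delta|$, choose a bounded measurable fundamental domain $V$ on which $N_\Lambda=N$. Let $\theta(\Lambda)$ be the mean of $N$ on $V$, and let $\operatorname{cen}(\Lambda)$ be the centroid of $V$.

**Lemma 11.** *For every $\eta>0$, some such lattice has $\theta(\Lambda)\le\theta_m+\eta$ and $\|\operatorname{cen}(\Lambda)\|\le\eta$.*

*Proof.* The number $\theta(\Lambda)$ is the integral over $t>0$ of the fraction of $H$ not covered by $\Lambda+t\Delta$. Let $\theta_*$ be its infimum. For $m=1$, we have $\theta_*=\frac12$.

For $m\ge2$ we use the averaging argument in [Ord25]. Siegel's theorem [Sie45] provides a random lattice of covolume $|\Delta|$ with, on average, $|A|/|\Delta|$ nonzero points in each Borel set $A$. The fraction covered by $\Lambda+t\Delta$ is
$$\frac1{|\Delta|}\int_{t\Delta}\frac{dx}{1+\#\{w\in\Lambda\setminus\{0\}:x-w\in t\Delta\}} .$$
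By Jensen's inequality, its mean is at least $t^m/(1+t^m)$. Hence $\theta_*\le\int_0^\infty dt/(1+t^m)=\theta_m$.

We next show that nearly optimal lattices are nearly centered. For $v\in H$ with $\|v\|\le1/(2k)$, the function $N^v(x)=N(x)-v\cdot x$ is the gauge of a simplex $\Delta^v$. Since $\int xe^{-N(x)}dx=0$,
$$|\Delta^v|=\frac1{m!}\int_He^{-N^v}=|\Delta|\,(1+O(\|v\|^2)).$$
So $\Delta^v$ is a translate of $A\Delta$ for a linear map $A$ with $|\det A|=1+O(\|v\|^2)$.

The fraction covered by $\Lambda+t\Delta^v$ equals the fraction covered by $A^{-1}\Lambda+t\Delta$. Therefore the mean of $\min_{w\in\Lambda}N^v(u-w)$ over a period is at least $|\det A|^{-1/m}\theta_*$. It is also at most the mean of $N^v$ on $V$, which is $\theta(\Lambda)-v\cdot\operatorname{cen}(\Lambda)$. Thus
$$v\cdot\operatorname{cen}(\Lambda)\le\theta(\Lambda)-\theta_*+C\|v\|^2$$
for all such $v$. Along a minimizing sequence, this forces $\operatorname{cen}(\Lambda)\to0$. ∎

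*The weights.* Fix $\eta\in(0,1)$. Choose finitely many disjoint open cubes $Q_j\subset H$, numbers $q_j>0$, and smooth functions $\chi_j$ compactly supported in $Q_j$, such that:

- $q_j\le q\le(1+\eta)q_j$ on $Q_j$;
- $0\le\chi_j\le p$;
- the remainder $\chi_0=p-\sum_j\chi_j$ satisfies $\int(1+\|u\|)\rho\,\chi_0\le\eta^2$.

Put $\rho_j=(|\Delta|q_j)^{-1/m}$, so that $\rho_j\le(1+\eta)\rho$ on $Q_j$. With these choices fixed, Lemma 11 gives a lattice with
$$\theta(\Lambda)\le\theta_m+\eta,\qquad\|\operatorname{cen}(\Lambda)\|\sum_j\rho_j\int\|\nabla\chi_j\|\le\eta.$$

We query all weights in $Q_j\cap\tau\rho_j\Lambda$, for each $j$. There are $(1+o(1))T\sum_jq_j|Q_j|\le(1+o(1))T$ of them. We also query a set $W_0$ of $\lceil\eta T\rceil$ weights with $\int\chi_0N_{W_0}\le C\eta\tau$. Such a set exists by (10).

*The regret.* Fix any instance, and write $G=G_Y$ and $G'=G_{Y_T}$. The regret is $\int p\,(G-G')$. The function $G-G'$ is $2L$-Lipschitz and vanishes on $W_0$, so $\int\chi_0(G-G')\le C\eta\tau$.

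Now fix $j$ and put $\delta=\tau\rho_j$. As $w$ ranges over $\delta\Lambda$, the sets $w+\delta V$ tile $H$, and so do the sets $w-\delta V$. For large $T$, every tile meeting the support of $\chi_j$ has $w$ among the queries. By (2),
$$\int\chi_jG\le\sum_w\int_{\delta V}\chi_j(w-x)\,\big(G(w)+LN(x)\big)\,dx,$$
$$\int\chi_jG'\ge\sum_w\int_{\delta V}\chi_j(w+x)\,\big(G(w)-LN(x)\big)\,dx .$$
Subtract, expand $\chi_j$ to first order at $w$, and use $0\le G\le1$. The resulting Riemann sums give, uniformly in $Y$,
$$\int\chi_j(G-G')\le2L\delta\,\theta(\Lambda)\int\chi_j+2\delta\,\|\operatorname{cen}(\Lambda)\|\int\|\nabla\chi_j\|+o(\tau).$$

Summing over $j$ and using (8), the regret is at most
$$2(1+\eta)(\theta_m+\eta)K\tau+C\eta\tau+o(\tau).$$
We used at most $(1+\eta+o(1))T$ queries. Rescaling $T$ and letting $\eta\to0$ completes the proof. ∎
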